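# How Noise Removes the Logarithm from Label Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

How many randomly revealed labels does a prediction task need? For a general prior, the fractional Kahn–Kalai theorem locates this budget only up to logarithms of the problem size and the target accuracy. We prove that label noise removes both. Suppose each label is uninformative with probability $\eta$. Then, for every prior and every target under squared loss, a first-moment threshold determines the label budget within a factor $O(\log(2/\eta))$. The two sides have the same noise and the same target risk, and the factor is optimal up to a constant. For Gaussian tasks with leverage $\kappa$, the factor is $O(\log(2+\kappa))$. The proof rests on a coupling: after each element of a $p$-spread random set is deleted independently with probability $\delta$, the rest fits inside an independent sample of density $400p\log(1/\delta)$. This is the optimal order for Talagrand's thinning problem as $\delta\to0$, and it contains the fractional Kahn–Kalai theorem.

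## 1 Introduction

Label efficiency is usually measured by revealing a random fraction of the labels and recording the risk. It is usually explained through particular arrangements of labels: one from each cluster, two that share a row, or a tree of comparisons. Such arrangements are easy to analyze, but a random mask need not contain them.

When does a good arrangement certify a good random mask? Anonymous (2026, Corollary C2) approaches this question through expectation thresholds. Let $\rho^*(\varepsilon)$ be the smallest reveal probability with mean Bayes risk at most $\varepsilon$. Let $q_f(t)$ be the fractional expectation threshold of the label sets with risk at most $t$. That corollary gives

$$q_f(2\varepsilon)\le\rho^*(\varepsilon)\lesssim q_f(\varepsilon/2)\,\log\ell\,\log(2R_0/\varepsilon), \tag{1}$$

where $\ell\ge2$ bounds the size of a minimal sufficient label set and $R_0$ is the risk without labels. The gap grows with the problem, and for general increasing families $\log\ell$ cannot be removed.

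An example suggests that noisy tasks behave better. Take $k$ groups of $M$ interchangeable inputs, and label one random input per group. An independent mask of density $L/M$ misses about $ke^{-L}$ groups, so it contains such a design only when $L\gtrsim\log k$. Now replace each label by a coin flip with probability $\eta$. The design itself then learns nothing about $\eta k$ groups, and $L\approx\log(1/\eta)$ should suffice for every $k$.

A general argument faces two difficulties. The labels that the mask misses may be correlated, and may be exactly those that matter. The labels that it finds are also noisy, so its omissions come on top of the existing noise.

We prove three results.

1. **Missing labels can be made independent.** A spread design can be coupled to an independent mask so that the missed labels lie inside an independent $\delta$-sample of the design. The mask density grows by only $O(\log(1/\delta))$ (Theorem 2).

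2. **Independent masks match spread designs on every noisy task** (Theorem 1). In particular, (1) becomes
$$q_f(2\varepsilon)\le\rho^*(\varepsilon)\le3200\log(2/\eta)\,q_f(\varepsilon). \tag{2}$$

3. **The remaining logarithm is necessary**, for both binary and Gaussian labels (Sec. 4.1).

## 2 Related Work

Kahn & Kalai (2007) conjectured that first-moment obstructions locate every threshold within a logarithm. Frankston et al. (2021) proved the fractional version proposed by Talagrand (2010), and Park & Pham (2024) proved the original. A recent preprint shows that the two expectation thresholds agree up to a constant (OpenAI, 2026). Pham (2024) showed that density $O(p\log(1/\delta))$ captures all but a $\delta$ fraction of the weight of some member of a family that is not $p$-small. That theorem controls one linear statistic of the missed elements. A general Bayes risk depends on their whole joint law.

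Talagrand (2010, Conjecture 7.8) asked whether a spread set, thinned by a constant factor, is dominated by a product measure of comparable density. Fang & Wang (2026) proved this with the kernel method of Li (2026). Park & Talagrand (2026) gave a related second-moment argument. This method costs a factor of order $1/\delta$ when only a $\delta$ fraction is deleted (see Eq. A3). We obtain the optimal order $\log(1/\delta)$.

Our proof uses their second-moment idea together with the maximum-entropy coupling of Hua et al. (2026). In the Gaussian setting of the latter work, the reference measure supplies curvature. Ours has none, and the new step creates it by a change of variables that preserves exponential tails (Lemma A3).

Comparing observation channels one coordinate at a time is standard for the less-noisy order (Körner & Marton, 1977; Polyanskiy & Wu, 2017; Makur & Polyanskiy, 2018). We use this device to return to the original noise level. For Gaussian tasks, determinant-weighted designs have strong risk guarantees (Nikolov et al., 2019; Dereziński et al., 2020). Anonymous (2026, Proposition C1) locates the independent-mask budget for such tasks within $1+\kappa$.

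## 3 Method

### 3.1 Tasks, designs, and noise

Fix $N$ inputs and any representation of them. A latent task $\theta$ has an arbitrary prior. Given $\theta$, the labels $Y_i\sim P_i(\cdot\mid\theta)$ are independent. The target $f=f(\theta)$ is a square-integrable vector, and the labels in $A\subseteq[N]$ leave the Bayes risk

$$R(A)=\mathbb E\,\|f-\mathbb E[f\mid Y_A]\|^2 .$$

The target may be a table of test responses, a hidden grouping, or any other function of $\theta$. All spaces are standard Borel and logarithms are natural.

A *design* is a random set $T\subseteq[N]$ independent of $(\theta,Y)$. For $p\in(0,1]^N$, it is *$p$-spread* if

$$\Pr(A\subseteq T)\le\prod_{i\in A}p_i\qquad\text{for every }A\subseteq[N]. \tag{3}$$

A scalar $p$ denotes equal coordinates. Uniform fixed-size, stratified, and determinantal designs satisfy (3) with their own inclusion probabilities. Strong positive correlations are also allowed.

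The independent mask $S_\rho$ includes $i$ with probability $\min\{1,\rho_i\}$. Write $\overline R(\rho)=\mathbb ER(S_\rho)$.

For $\eta\in(0,1]$, call the task *$\eta$-noisy* if one of the following holds.

**(N1) Overlapping label laws.** For each $i$, some probability measure $Q_i$ satisfies $P_i(\cdot\mid\theta)\ge\eta Q_i$ for all $\theta$.

**(N2) Gaussian task.** The prior is Gaussian with precision $\Lambda\succ0$, the target is $W^{1/2}\theta$ with $W\succeq0$, and $Y_i=b_i^\top\theta+\xi_i$ with independent standard Gaussian noise. The leverage $\kappa=\max_ib_i^\top\Lambda^{-1}b_i$ satisfies $\eta\le1/(1+\kappa)$.

Condition (N1) places no restriction on the prior. It covers labels replaced by a random class with probability $\eta$, and binary labels with success probabilities in $[\eta/2,1-\eta/2]$. It also covers responses bounded by $B$ under standard Gaussian noise $\xi$. There $\eta=\Pr(|\xi|\ge B)$, so $\log(2/\eta)=O(1+B^2)$.

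### 3.2 What determines the label budget?

Put $C_\eta=1600\log(2/\eta)$.

**Theorem 1 (independent masks match spread designs).** *For every $\eta$-noisy task and every $p$-spread design $T$,*

$$\overline R(C_\eta\,p)\le\mathbb ER(T). \tag{4}$$

App. B gives the proof. There is no additive error, and $C_\eta$ does not depend on $N$, the design, the prior, or the risk level.

For scalar $p$, let $\mathcal L(p)$ be the smallest mean risk of a $p$-spread design. Linear programming duality gives

$$\mathcal L(p)=\max\Big\{w_0-\sum_{A\ne\varnothing}w_Ap^{|A|}\;:\;w_A\ge0,\ \ R(T)\ge w_0-\sum_{\varnothing\ne A\subseteq T}w_A\ \text{ for all }T\Big\}.$$

Each label pattern $A$ is credited with a risk reduction $w_A$, and the bound counts expected credits. Thus $\mathcal L$ is the best first-moment lower bound on the label curve. Since $S_p$ is $p$-spread, Theorem 1 shows that this bound determines the whole curve:

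$$\overline R(C_\eta\,p)\le\mathcal L(p)\le\overline R(p).$$

For $R([N])\le\varepsilon<R(\varnothing)$, let $p^*(\varepsilon)=\inf\{p:\mathcal L(p)\le\varepsilon\}$. Then

$$\boxed{\,p^*(\varepsilon)\le\rho^*(\varepsilon)\le1600\log(2/\eta)\,p^*(\varepsilon).\,} \tag{5}$$

App. B.3 deduces (2) when $2\varepsilon<R(\varnothing)$.

Theorem 1 also limits the value of diversity in label selection. Independent sampling matches a stratified or determinantal design once its inclusion probabilities are multiplied by $C_\eta$.

### 3.3 When missing labels look like noise

The main step involves no learning model. Let $T^\delta$ be obtained by deleting each element of $T$ independently with probability $\delta$.

**Theorem 2 (exponential coupling).** *Let $T$ be $p$-spread. It can be coupled with a vector $U$ of independent uniform variables on $(0,1)$ and a vector $E$ of independent standard exponential variables, with $E$ independent of $T$, so that almost surely*

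$$U_i\le400\,p_iE_i\qquad\text{for every }i\in T. \tag{6}$$

*In particular, for every $\delta\in(0,1)$ there is a coupling with*

$$T^\delta\subseteq S_{400p\log(1/\delta)}. \tag{7}$$

For (7), keep the elements of $T$ with $E_i\le\log(1/\delta)$, and build the mask by thresholding $U$.

Two known results follow at once. If $|T|\le\ell$ and $\delta=1/(2\ell)$, the mask contains $T$ with probability at least $1/2$. This is the theorem of Frankston et al. (2021). For any nonnegative weights on $T$ that depend on $T$ and sum to one, the expected missed weight is at most $\delta$. Markov's inequality then gives the theorem of Pham (2024) for spread families.

App. A proves Theorem 2 in three stages. A second-moment argument gives (6) with heavy-tailed variables in place of $E$. Two maximum-entropy couplings turn bounds on conditional means into joint exponential moments. A second use of the first argument turns those moments into domination by independent variables.

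### 3.4 Label requirements beyond squared loss and fixed designs

**Other losses.** Eq. (7) lets a learner with an independent mask simulate any procedure run on $T^\delta$. Every guarantee that survives independent $\delta$-deletion therefore transfers to density $400p\log(1/\delta)$. This holds for any loss, for Bayes or worst-case risk, and without label noise.

Under (N1), Theorem 1 also bounds classification error without any deletion. For a one-hot target, $R$ lies between the Bayes error and twice that error. The mask's Bayes error is therefore at most twice the design's.

**Adaptive batches.** Suppose a learner requests finitely many batches. Given all earlier batches and labels, let batch $j$ be $p^{(j)}$-spread, where the vectors $p^{(j)}$ are fixed in advance. Then the learner's risk is at least $\overline R(C_\eta\sum_jp^{(j)})$ on every $\eta$-noisy task (App. B.4).

## 4 Examples

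### 4.1 Is the noise logarithm necessary?

Take $k$ groups of $M$ inputs, and let $T$ contain one uniform input from each group, independently. This design is $(1/M)$-spread.

**Binary labels.** Give each group an independent uniform sign, and let $f$ be the product of the signs. A label equals its group's sign with probability $1-\eta$ and is a fair coin otherwise. Take $\eta\le1/8$ and $k=\lfloor1/(4\eta)\rfloor$. Then

$$R(T)=1-(1-\eta)^{2k}\le\tfrac12,$$

so $p^*(1/2)\le1/M$. A mask that misses a group has risk one. Hence $\overline R(\rho)\le1/2$ requires $(1-(1-\rho)^M)^k\ge1/2$, which implies $k(1-\rho)^M\le1$. Therefore

$$\frac{\rho^*(1/2)}{p^*(1/2)}\ge M(1-k^{-1/M})\;\xrightarrow[M\to\infty]{}\;\log\Big\lfloor\frac1{4\eta}\Big\rfloor .$$

Without noise, $k$ is unrestricted and the ratio is unbounded.

**Gaussian labels.** Take one group, $f=\theta\sim\mathcal N(0,\kappa)$, and $b_i=1$. One label attains $\varepsilon=\kappa/(1+\kappa)$, whereas $\overline R(\rho)\ge\kappa(1-\rho)^M$. The budget ratio is at least $M(1-(1+\kappa)^{-1/M})$, which tends to $\log(1+\kappa)$.

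**The coupling.** With one group, $T^\delta\subseteq S_\rho$ requires $(1-\rho)^M\le\delta$. Thus the constant in (7) cannot be less than one, for any $\delta$.

### 4.2 Computable budgets for Gaussian tasks

In (N2), put $G_A=\sum_{i\in A}b_ib_i^\top$, $G=G_{[N]}$, $V_s=(\Lambda+sG)^{-1}$, and $F(s)=\operatorname{tr}(WV_s)$. For $F(1)<\varepsilon<F(0)$, let $s$ solve $F(s)=\varepsilon$ and set $\kappa_\varepsilon=\max_ib_i^\top V_sb_i$. Then

$$s\le\rho^*(\varepsilon)\le1600\,(1+\kappa_\varepsilon)\log(2+2\kappa)\,s. \tag{8}$$

The lower bound is inverse convexity, as in Anonymous (2026). For the upper bound, follow Dereziński et al. (2020) and draw $T$ with probabilities proportional to $\Pr(S_s=T)\det(\Lambda+G_T)$. The determinant and adjugate are affine in each inclusion indicator. Consequently $\mathbb E(\Lambda+G_T)^{-1}=V_s$, and

$$\Pr(A\subseteq T)=s^{|A|}\frac{\det(V_s^{-1}+(1-s)G_A)}{\det V_s^{-1}}\le\big(s(1+\kappa_\varepsilon)\big)^{|A|}$$

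by the determinant lemma and Hadamard's inequality. Theorem 1 gives (8).

The prior leverage now enters only logarithmically. In the complete-graph example of Anonymous (2026, App. C.5), with prior variance $\tau^2$ and noise variance $\sigma^2$, we have $\kappa=2\tau^2/\sigma^2$ and $\kappa_\varepsilon=2\varepsilon/\sigma^2$. For $\varepsilon\le\sigma^2$, the guaranteed ratio falls from $1+\kappa$ to $O(\log(2+\kappa))$.

### 4.3 Row and column sharing under an arbitrary prior

Let the inputs form an $r\times r$ grid, viewed as the edges of $K_{r,r}$. Suppose the task is $\eta$-noisy and $R$ is invariant under permutations of rows and of columns.

Two uniform distinct cells in a uniform row form a $2r^{-3/2}$-spread design. Thus $O(\sqrt r\log(2/\eta))$ random labels in expectation are as useful as one same-row pair. This is the $\sqrt r$ scale at which sharing relations appear in Anonymous (2026).

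Next, take any forest of labels with maximum degree $D\le r/e^2$, and permute its rows and columns uniformly to obtain $T$. A forest $A$ with $j$ edges and $c\le j$ components has at most $r^cD^j$ side-preserving embeddings in the original forest. It has at least $(r/e)^{j+c}$ in $K_{r,r}$. Hence $\Pr(A\subseteq T)\le(e^2D/r)^j$.

It follows that $O(Dr\log(2/\eta))$ random labels in expectation match the forest on every such task. Containing a forest that touches every vertex would require order $r\log r$ labels.

## 5 Conclusion and Limitations

At a fixed noise level, first-moment counting determines the label budget within a constant factor, for every prior and every squared-loss target. Any spread arrangement of labels certifies an upper bound for independent masks. The dependence on noise is logarithmic and cannot be improved.

Four limits remain.

**Constants.** The values 400 and 1600 are not optimized. For moderate $\kappa$, the earlier ratio $1+\kappa$ is numerically smaller than the one in (8).

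**Noise model.** Theorem 1 does not cover unbounded responses with a non-Gaussian prior, including the two-grouping mixture of Anonymous (2026). The deletion statement in Sec. 3.4 still applies to them.

**Computation.** The program defining $\mathcal L$ has exponential size. The results compare Bayes risks and give no efficient predictor.

**Oversampling.** A design that concentrates on a few informative inputs is not $p$-spread for a small scalar $p$. It can outperform uniform masks by an unbounded factor.

## References

Anonymous. How representations shape label requirements. Submitted to ICLR 2027, 2026.

S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10:1028–1052, 2000.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22:366–389, 1976.

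M. Dereziński, F. Liang, and M. W. Mahoney. Bayesian experimental design using regularized determinantal point processes. In *AISTATS*, 2020.

X. Fang and T. Wang. A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458, 2026.

K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2):475–495, 2021.

D. M. Hua, A. Song, and S. Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

J. Kahn and G. Kalai. Thresholds and expectation thresholds. *Combinatorics, Probability and Computing*, 16(3):495–502, 2007.

J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

C. Li. On $p$-spread measures. arXiv:2609.08967, 2026.

A. Makur and Y. Polyanskiy. Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory*, 64(8), 2018.

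A. Nikolov, M. Singh, and U. T. Tantipongpipat. Proportional volume sampling and approximation algorithms for A-optimal design. In *SODA*, 2019.

OpenAI. Integral and fractional expectation thresholds are equivalent. Preprint, github.com/openai/math, 2026.

J. Park and H. T. Pham. A proof of the Kahn–Kalai conjecture. *Journal of the American Mathematical Society*, 37(1):235–243, 2024.

J. Park and M. Talagrand. AI's solution of Conjecture 9.1. arXiv:2609.33644, 2026.

H. T. Pham. A sharp version of Talagrand's selector process conjecture, with applications to rounding fractional covers and Bernoulli Sudakov minoration. arXiv:2412.03540, 2024.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

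V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 36:423–439, 1965.

M. Talagrand. Are many small sets explicitly small? In *STOC*, pp. 13–36, 2010.

## A The Exponential Coupling

### A.1 Standard tools

We use three classical results.

**Monotone coupling (Strassen, 1965).** Let $\mu,\nu$ be laws on $[0,\infty]^N$. If $\mu(\mathcal U)\le\nu(\mathcal U)$ for every open increasing set $\mathcal U$, they have a coupling in which the first vector is coordinatewise at most the second.

**Marginals (Prékopa, 1973).** Marginals of log-concave functions are log-concave.

**Variance inequality (Brascamp & Lieb, 1976).** Let $Z$ have density proportional to $e^{-V}$ on an open convex set, where $V$ is $C^2$ and $\nabla^2V\succ0$. Then $\operatorname{Cov}(Z)\preceq\mathbb E[(\nabla^2V(Z))^{-1}]$. See Bobkov & Ledoux (2000) for the formulation on convex domains.

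By the second result, a nonnegative variable $Z$ with log-concave density has a log-concave survival function $\overline F$. Since $\overline F(0)=1$, we have $\overline F(s+t)\le\overline F(s)\overline F(t)$. Therefore

$$\frac{\mathbb EZ^k}{k!}=\int_{\mathbb R_+^k}\overline F(s_1+\dots+s_k)\,ds\le(\mathbb EZ)^k. \tag{A1}$$

### A.2 Domination with heavy tails

Call $X$ a *Pareto vector* if its coordinates are independent and $\Pr(X_i\ge x)=1/(1+x)$ for $x\ge0$. Its coordinatewise reciprocal is also a Pareto vector.

The next lemma is a continuous-threshold form of the argument of Li (2026), Fang & Wang (2026), and Park & Talagrand (2026).

**Lemma A1 (Pareto domination).** *Let $L\in[0,\infty)^N$ be random, with $\mathbb E\prod_{i\in A}L_i\le1$ for every $A\subseteq[N]$. Let $X$ be a Pareto vector independent of $L$. On an extension of the probability space, there is a Pareto vector $X'$ with $L_iX_i\le X_i'$ for all $i$.*

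*Proof.* Operations on vectors are coordinatewise, with $x/0=\infty$. After taking reciprocals, Strassen's theorem reduces the claim to

$$\Pr(X/L\in\mathcal U)\ge\Pr(X\in\mathcal U)=:u$$

for nonempty open increasing $\mathcal U\subseteq[0,\infty]^N$. Such a set is a countable union of orthants $\{z\ge x\}$ with finite corners $x$. It is therefore enough to treat finite unions of these orthants, for which $u>0$.

For $x\in[0,\infty)^N$, define $e_x=\prod_i(1+x_i)\mathbf 1\{X_i\ge x_i\}$. Then

$$\mathbb Ee_x=1,\qquad\mathbb E\,e_xe_y=\prod_i\big(1+\min\{x_i,y_i\}\big).$$

Inclusion–exclusion gives $\mathbf 1\{X\in\mathcal U\}/u=\sum_xc_xe_x$, a finite sum over points $x\in\mathcal U$. Taking expectations shows that $\sum_xc_x=1$.

Set $\psi=\sum_xc_xe_{Lx}$. Then $\mathbb E[\psi\mid L]=1$, and $\psi$ vanishes unless $X/L\in\mathcal U$. Moreover,

$$\mathbb E[\psi^2\mid L]=\sum_{A\subseteq[N]}H_A\prod_{i\in A}L_i,\qquad H_A=\sum_{x,y}c_xc_y\prod_{i\in A}\min\{x_i,y_i\}. \tag{A2}$$

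Here $H_\varnothing=1$. For $A\ne\varnothing$,

$$H_A=\int_{\mathbb R_+^A}\Big(\sum_xc_x\mathbf 1\{s\le x_A\}\Big)^2ds\ge0.$$

Putting $L=(1,\dots,1)$ in (A2) shows that $\sum_AH_A=1/u$. The moment assumption therefore gives $\mathbb E\psi^2\le1/u$. By Cauchy–Schwarz,

$$1=(\mathbb E\psi)^2\le\Pr(X/L\in\mathcal U)/u.\qquad\square$$

### A.3 Log-concave conditional laws

The following is a form of Hua et al. (2026, Proposition 3.3). We include their variational argument for completeness.

**Lemma A2 (maximum-entropy coupling).** *Let $J$ take finitely many values with probabilities $\nu_j>0$. Let $Z$ be a bounded random vector with a density, jointly distributed with $J$, and put $m_j=\mathbb E[Z\mid J=j]$. For each $\alpha\in(0,1)$, there is a coupling with the same marginals in which:*

1. *the conditional mean of $Z$ given $J=j$ is $(1-\alpha)m_j+\alpha\mathbb EZ$;*
2. *the conditional density is the marginal density times $e^{-\Phi_j}$, where $\Phi_j$ is smooth and convex on $\mathbb R^N$.*

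*Proof.* Let $\pi$ mix the given coupling and the independent coupling with weights $1-\alpha$ and $\alpha$. For a tuple $h=(h_j)$ of affine functions, define

$$\Gamma(h)=\mathbb E\log\sum_k\nu_ke^{h_k(Z)}-\mathbb E_\pi h_J(Z).$$

Adding the same affine function to every $h_j$ leaves $\Gamma$ unchanged. On the subspace $\sum_k\nu_kh_k=0$, the independent coupling contributes zero to the second term. Hence

$$\Gamma(h)\ge\log\min_k\nu_k+\alpha\,\mathbb E\max_kh_k(Z).$$

The last expectation is continuous, nonnegative, and positively homogeneous on this subspace. It vanishes only if every $h_k(Z)=0$ almost surely, which forces $h=0$ because $Z$ has a density. Thus $\Gamma$ is coercive on the subspace and attains a global minimum.

At a minimizer, put $g_j=\nu_je^{h_j}/\sum_k\nu_ke^{h_k}$. Differentiating in the coefficients of $h_j$ gives

$$\mathbb Eg_j(Z)=\nu_j,\qquad\mathbb E[Zg_j(Z)]=\nu_j\,\mathbb E_\pi[Z\mid J=j].$$

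Use $\Pr(J=j\mid Z)=g_j(Z)$ as the new coupling. Then $\Phi_j=\log\sum_k\nu_ke^{h_k}-h_j$ is smooth and convex. $\square$

### A.4 From means to joint exponential moments

Log-concavity alone gives exponential tails for each coordinate, but it allows all coordinates to be large together. The factor $z/(1+z)$ below prevents this by adding curvature near the origin.

**Lemma A3 (joint moments).** *Let $Z$ have density proportional to*

$$e^{-\Phi(z)}\prod_{i=1}^N\frac{z_i}{1+z_i}$$

*on a bounded box $\mathcal B=\prod_i(0,\bar z_i)$, where $\Phi$ is smooth and convex on $\mathbb R^N$. Put $\lambda=3/64$. If $\mathbb EZ_i\le1$ for every $i\in A$, then*

$$\mathbb E\exp\Big(\lambda\sum_{i\in A}(Z_i-2)\Big)\le1.$$

*Proof.* Let $K(t)=\log\mathbb Ee^{\langle t,Z\rangle}$. The law tilted by $e^{\langle t,z\rangle}$ has mean $m=\nabla K(t)$ and covariance $\nabla^2K(t)$. Its density has the same form as that of $Z$. Also,

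$$\frac{d^2}{dz^2}\log\frac{1+z}{z}=\frac{1+2z}{z^2(1+z)^2}\ge\frac1{z^2+z^3}.$$

The tilted law is therefore log-concave. The variance inequality, followed by (A1) for its marginals, gives

$$\nabla^2K(t)\preceq\operatorname{diag}\big(\mathbb E_t[Z_i^2+Z_i^3]\big)\preceq\operatorname{diag}\big(v(m_i)\big),\qquad v(u)=2u^2+6u^3 .$$

The Hessian of $K$ is positive definite, and $K(t)-\langle t,m\rangle$ is coercive for every $m\in\mathcal B$. Hence $\nabla K$ is a diffeomorphism from $\mathbb R^N$ onto $\mathcal B$. The Legendre transform $K^*$ is smooth on $\mathcal B$ and satisfies

$$\nabla^2K^*(m)\succeq\operatorname{diag}\big(1/v(m_i)\big).$$

Both $K^*$ and its gradient vanish at $\bar m=\mathbb EZ$. Taylor's formula along the segment from $\bar m$ to $m$ yields

$$K^*(m)\ge\sum_i\int_{\bar m_i}^{m_i}\frac{m_i-u}{v(u)}\,du.$$

Every summand is nonnegative. If $i\in A$ and $m_i\ge2$, then $\bar m_i\le1$ and the summand is at least

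$$(m_i-2)\int_1^2\frac{du}{8u^3}=\lambda(m_i-2).$$

Thus $K^*(m)\ge\lambda\sum_{i\in A}(m_i-2)$ throughout $\mathcal B$. At $m=\nabla K(\lambda\mathbf 1_A)$,

$$K(\lambda\mathbf 1_A)=\lambda\sum_{i\in A}m_i-K^*(m)\le2\lambda|A|.\qquad\square$$

### A.5 Proof of Theorem 2

We construct successive couplings of $T$ with a vector $\tau$ whose coordinates are independent, with $\tau_i$ uniform on $(0,1/(16p_i))$. Each coupling keeps these two marginal laws.

**Step 1: square-root moments.** Apply Lemma A1 with $L_i=\mathbf 1\{i\in T\}/p_i$ and $X$ independent of $T$. Its moment assumption is exactly (3). The variables $1/(1+X_i')$ are independent and uniform on $(0,1)$, and

$$\frac1{1+X_i'}\le\frac{p_i}{X_i}\qquad(i\in T). \tag{A3}$$

This already gives (7) with density $p(1-\delta)/\delta$. To improve it, set $\tau_i=1/(16p_i(1+X_i'))$. Since $\mathbb EX_i^{-1/2}=\pi/2$,

$$\mathbb E[\sqrt{\tau_i}\mid T]\le\pi/8<0.4\qquad(i\in T).$$

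**Step 2: first moments.** Each $\sqrt{\tau_i}$ has density proportional to $z$ on an interval, so the vector $\sqrt\tau$ is log-concave. Apply Lemma A2 to $(T,\sqrt\tau)$ with $\alpha$ sufficiently small. In the new coupling, $\sqrt\tau$ is conditionally log-concave given $T$. Eq. (A1) then gives

$$\mathbb E[\sqrt{\tau_i}\mid T]\le0.4,\qquad\mathbb E[\tau_i\mid T]\le0.32\qquad(i\in T).$$

**Step 3: joint exponential moments.** Define $Z_i>0$ by $Z_i-\log(1+Z_i)=\tau_i$. The inequality $e^s\ge1+s+s^2/2$ at $s=\sqrt{2\tau_i}$ shows that

$$\tau_i\le Z_i\le\tau_i+\sqrt{2\tau_i}.$$

Hence $\mathbb E[Z_i\mid T]\le0.32+0.4\sqrt2<1$ for $i\in T$.

The marginal density of $Z$ is proportional to $\prod_iz_i/(1+z_i)$ on a bounded box. Apply Lemma A2 to $(T,Z)$, with $\alpha$ small enough to keep these conditional means at most one. Each conditional law now satisfies the assumptions of Lemma A3 for every $A\subseteq T$. Recover $\tau$ from $Z$ and put

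$$L_i=\mathbf 1\{i\in T\}\,e^{\lambda(\tau_i-2)}.$$

Since $\tau_i\le Z_i$,

$$\mathbb E\Big[\prod_{i\in A}L_i\;\Big|\;T\Big]\le1\qquad\text{for every }A\subseteq[N]. \tag{A4}$$

**Step 4: independent exponentials.** Take a fresh Pareto vector $X$ independent of $(T,\tau)$. For every $i\in[N]$, set $D_i=e^{\lambda(\tau_i-2)}X_i$.

By (A4), Lemma A1 applies conditionally on each value of $T$. It gives $X'$ with $D_i\le X_i'$ for $i\in T$. The conditional law of $X'$ is Pareto for every value of $T$, so $X'$ is independent of $T$. Thus $E_i=\log(1+X_i')$ defines a vector of independent standard exponentials that is independent of $T$.

Unconditionally, the $D_i$ are independent. Their distribution functions $F_i$ are continuous and satisfy

$$F_i(x)\le16p_i\int_0^\infty\frac{xe^{\lambda(2-s)}}{1+xe^{\lambda(2-s)}}\,ds=\frac{16p_i}{\lambda}\log(1+e^{2\lambda}x)\le\frac{16e^{2\lambda}}{\lambda}\,p_i\log(1+x).$$

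The constant is $(1024/3)e^{3/32}<400$. The variables $U_i=F_i(D_i)$ are independent and uniform, and for $i\in T$,

$$U_i\le F_i(X_i')\le400\,p_iE_i.\qquad\square$$

## B Risk Comparisons and Label Budgets

### B.1 The value of one label

Put $\delta=\eta/2$. We introduce cleaner auxiliary labels $\widetilde Y_i$, which are used only in the proof.

- Under (N1), their conditional law is $(P_i(\cdot\mid\theta)-\delta Q_i)/(1-\delta)$.
- Under (N2), they have the same conditional mean as $Y_i$ and noise variance $1/2$.

For a law $\pi$ of $\theta$, observing $Y_i$ reduces the Bayes risk by

$$\Delta_i(\pi)=\mathbb E_\pi\big\|\mathbb E_\pi[f\mid Y_i]-\mathbb E_\pi f\big\|^2 .$$

Define $\widetilde\Delta_i(\pi)$ in the same way for $\widetilde Y_i$.

**Lemma B1 (one-label comparison).** *Under (N1), let $\pi$ be any law for which $f$ is square-integrable. Under (N2), let $\pi$ be Gaussian with covariance $V\preceq\Lambda^{-1}$. Then*

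$$\Delta_i(\pi)\le(1-\delta)\widetilde\Delta_i(\pi),\qquad\widetilde\Delta_i(\pi)\le4\Delta_i(\pi). \tag{B1}$$

*Proof.* Under (N1), let $\mu$ be the marginal law of $Y_i$. Then $q=dQ_i/d\mu$ satisfies $0\le q\le1/\eta$. Put $a(y)=\mathbb E_\pi[f\mid Y_i=y]-\mathbb E_\pi f$.

The marginal law of $\widetilde Y_i$ is $(1-\delta q)\mu/(1-\delta)$. Since $Q_i$ does not depend on $\theta$, every measurable set $B$ satisfies

$$\mathbb E_\pi\big[(f-\mathbb E_\pi f)\mathbf 1\{\widetilde Y_i\in B\}\big]=\frac1{1-\delta}\int_Ba\,d\mu .$$

The centered posterior mean given $\widetilde Y_i$ is therefore $a/(1-\delta q)$. Hence

$$\Delta_i=\int\|a\|^2d\mu,\qquad(1-\delta)\widetilde\Delta_i=\int\frac{\|a\|^2}{1-\delta q}\,d\mu .$$

Both claims follow from $1/2\le1-\delta q\le1$ and $\delta\le1/2$.

Under (N2), put $v=b_i^\top Vb_i\le\kappa$ and $a=\|W^{1/2}Vb_i\|^2$. Gaussian conditioning gives $\Delta_i=a/(1+v)$ and $\widetilde\Delta_i=a/(1/2+v)$. Thus

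$$\Delta_i=\Big(1-\frac1{2(1+v)}\Big)\widetilde\Delta_i,$$

and the factor lies in $[1/2,1-\delta]$. $\square$

### B.2 Proof of Theorem 1

Consider a scheme in which each coordinate independently reveals an original label, an auxiliary label, or nothing. The learner knows which case occurred.

Condition on everything revealed at coordinates other than $i$, and let $\pi$ be the posterior. Conditional independence leaves the channel at $i$ unchanged. Under (N2), $\pi$ is Gaussian with covariance at most $\Lambda^{-1}$, so Lemma B1 applies in both cases.

Revealing the label at $i$ with probability $r$ reduces the conditional risk by $r\Delta_i(\pi)$ for an original label, and by $r\widetilde\Delta_i(\pi)$ for an auxiliary one. By (B1), neither of these replacements increases the mean risk:

- **(a)** replacing a certain original label by an auxiliary label revealed with probability $1-\delta$;
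- **(b)** replacing an auxiliary label revealed with probability $r\le1/4$ by an original label revealed with probability $4r$.

Set $r_i=400p_i\log(1/\delta)$, so that $4r=C_\eta p$. Let $H=\{i:4r_i\ge1\}$, the coordinates that $S_{4r}$ always includes. For $A\subseteq[N]\setminus H$, let $\widetilde R(A)$ be the Bayes risk given $Y_H$ and $\widetilde Y_A$. Both $R$ and $\widetilde R$ are nonincreasing under inclusion. Therefore

$$\mathbb ER(T)\;\ge\;\mathbb ER(T\cup H)\;\ge\;\mathbb E\widetilde R(T^\delta\setminus H)\;\ge\;\mathbb E\widetilde R(S_r\setminus H)\;\ge\;\mathbb ER(S_{4r}).$$

The second inequality conditions on $T$ and applies (a) to each $i\in T\setminus H$. The third is the coupling (7). The fourth applies (b) to each $i\notin H$. This proves (4), and (5) follows by taking infima. $\square$

### B.3 Fractional expectation thresholds

Let $\mathcal F_t=\{T:R(T)\le t\}$. A *fractional cover* of $\mathcal F_t$ is a family $w_A\ge0$ with $\sum_{A\subseteq T}w_A\ge1$ for every $T\in\mathcal F_t$. Its cost at $p$ is $\sum_Aw_Ap^{|A|}$. The threshold $q_f(t)$ is the supremum of those $p$ that admit a cover of cost at most $1/2$.

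Assume $R([N])\le\varepsilon<R(\varnothing)/2$. We claim that

$$q_f(2\varepsilon)\le p^*(\varepsilon)\le2q_f(\varepsilon). \tag{B2}$$

Let $T$ be $p$-spread with $\mathbb ER(T)\le\varepsilon$. Markov's inequality gives $\Pr(T\in\mathcal F_{2\varepsilon})>1/2$. Every fractional cover of $\mathcal F_{2\varepsilon}$ therefore has cost at least $\mathbb E\sum_{A\subseteq T}w_A>1/2$. This proves the first inequality.

The second is immediate if $q_f(\varepsilon)\ge1/2$. Otherwise take $q_f(\varepsilon)<p\le1/2$. Linear programming duality gives weights $\nu(T)\ge0$ on $\mathcal F_\varepsilon$ with total mass above $1/2$ and $\sum_{T\supseteq A}\nu(T)\le p^{|A|}$ for every $A$. After normalization, they define a $2p$-spread design with risk at most $\varepsilon$. Let $p$ decrease to $q_f(\varepsilon)$.

Combining (B2) with (5) proves (2). $\square$

### B.4 Adaptive batches

We replace the batches from last to first. Maintain an independent mask $S$, initially empty, whose labels are available to the final predictor and are ignored by the selection rule.

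Condition on $S$, on all batches before the last remaining batch $j$, and on the labels of these sets. The unrevealed coordinates form an $\eta$-noisy task whose prior is the current posterior. Given this information, batch $j$ is $p^{(j)}$-spread and independent of the task and the unrevealed labels.

Theorem 1 replaces batch $j$ by a fresh independent mask of rate $C_\eta p^{(j)}$ without increasing the Bayes risk. Merge this mask into $S$ and repeat. The final set is an independent mask with inclusion probabilities at most $C_\eta\sum_jp^{(j)}$. Monotonicity of $R$ proves the claim in Sec. 3.4. $\square$
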